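\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\np}{\textbf{NP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ub}{\mathit{ub}}
\newcommand{\lb}{\mathit{\ell b}}
\newcommand{\wid}{\mathit{wd}}
\newcommand{\area}{\mathit{area}}
\newcommand{\num}{\mathit{num}}
\newcommand{\out}{\mathit{out}}
\newcommand{\MultiReg}{\textsc{MultiReg}}
\newcommand{\MultiSum}{\textsc{MultiSum}}

\begin{document}
\title{Exact algorithms for confidence bands with multiple modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A confidence band summarizes a collection of time series with an envelope of
small area. If the data has several modes, then a single envelope is mostly
empty, and we would rather have a band around each of several seeds. For one
seed, Tatti showed that the area plus a penalty for each excluded series can be
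minimized with a minimum cut, and left the case of several seeds open. That
case is a multiway partition problem, and such problems tend to be \np-hard
already for three seeds. We show that it can be solved exactly in polynomial
time, for any number of seeds and any number of time points, even if the seeds
have opening costs. The reason is that the natural linear program can be rounded
with no loss, which we prove with a new uncrossing argument. As a consequence,
for an arbitrary distribution we can learn in polynomial time a random family of
bands that has a prescribed coverage, has at most $b$ bands on average, and whose
expected area is at most that of the best $b$ bands with slightly higher
coverage. Finally, we show that the result extends to concave functions of the
widths, whereas the problem becomes \np-hard if the widths are raised to any
power $p > 1$, or if the bands are one-sided.
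\end{abstract}

\section{Introduction}

Confidence bands describe what a typical time series looks like, and they flag
a series as abnormal when it leaves the band. Korpela et al.~\cite{korpela}
proposed to find such a band by selecting $k$ out of $n$ series so that the area
between their upper and lower envelopes is as small as possible. They showed
that this problem is \np-hard. Tatti~\cite{tatti} showed that it becomes
tractable when the constraint is replaced with a penalty: given a seed series
that must lie in the band, a minimum cut minimizes the area plus $\alpha$ times
the number of outliers.

Both papers look for one band. This is a poor summary if the data has several
modes, say, weekdays and weekends, or normal and premature heart beats. The
band then contains everything between the modes, including series that resemble
none of them. Tatti~\cite{tatti} concludes by asking how to find bands around
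several seeds.

In this paper we answer the question, measuring a family of bands by its total
area. The new difficulty is that we must decide which band each series joins. A
minimum cut chooses between two labels, while two seeds and the outliers already
make three. The problem is an instance of submodular cost allocation, a family
that contains multiway cut and set cover, and for which the general guarantee is
$\mathcal{O}(\log n)$~\cite{svitkina,chekuri}.

We first show that the problem can nevertheless be solved \emph{exactly} in
polynomial time, with both the number of seeds and the number of time points
being part of the input. The seeds may have individual opening costs, so the
algorithm can also decide how many modes there are and where they are. In
geometric terms, facility location with outliers is polynomial in every
dimension if each cluster pays the sum of the side lengths of its bounding box.

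The algorithm rests on a stronger statement. Every fractional assignment of
series to seeds can be replaced with a random integral one, so that each series
keeps its probability of being an outlier, no seed is used more often, and the
expected total width does not grow at any time point. The usual way to prove
such a result is to replace two crossing sets with their union and intersection.
This fails here, as the intersection may be far from every seed. We use two
exchanges in which each surviving set only grows. They do not lead to a laminar
family, but they do lead to a chordal one, and this turns out to be enough.

Next, we consider bands with a prescribed confidence. If the coverage and the
number of bands are constrained on average, then we can find the optimal area
exactly, and the guarantee carries over to unseen series from an arbitrary
distribution. If randomization is not allowed, then we obtain a constant-factor
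trade-off that does not depend on the number of modes.

Finally, we study which scores allow such a result. If the widths are raised to
a power $p$, then the linear program remains exact for $p \leq 1$, while for
every $p > 1$ the problem is \np-hard with two seeds. It is also \np-hard with
three seeds if we only pay for the upper half of each band. That score is still
monotone and submodular, so these two properties do not explain our result.

Section~\ref{sec:prel} contains the definitions. We prove the main theorems in
Section~\ref{sec:reg}, treat prescribed confidence in Section~\ref{sec:conf},
and turn to other scores in Section~\ref{sec:other}. Earlier work is discussed
in Section~\ref{sec:related} and open questions in Section~\ref{sec:concl}.

\section{Preliminaries and problem definitions}\label{sec:prel}

Throughout, $T$ is a collection of $n \geq 1$ time series $t : D \to \mathbb{R}$,
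where $|D| = m$. Equal series count as different elements. In claims about
running time, the input numbers are rational. We write $[\,\cdot\,]$ for the
indicator of a statement.

For a non-empty set $U$ of series, let $\ub(U, i) = \max_{t \in U} t(i)$ and
$\lb(U, i) = \min_{t \in U} t(i)$. The \emph{band} of $U$ is the box
$\prod_i [\lb(U, i), \ub(U, i)]$. Its \emph{width} at $i$ and its \emph{area} are
\[
  \wid(U, i) = \ub(U, i) - \lb(U, i)
  \quad\text{and}\quad
  s_1(U) = \sum_{i \in D} \wid(U, i).
\]

We are also given $r \geq 1$ \emph{seeds} $X_1, \ldots, X_r$. A seed is usually
a single series, but we allow any finite non-empty set of series, inside or
outside $T$. An \emph{assignment} is a tuple $\mathcal{U} = (U_1, \ldots, U_r)$
of disjoint, possibly empty, subsets of $T$. Seed $j$ is \emph{used} if
$U_j \neq \emptyset$, and in that case it contributes the band of $U_j \cup X_j$.
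The series in no $U_j$ are \emph{outliers}. We write $\area(\mathcal{U})$ for
the total area of the bands, $\num(\mathcal{U})$ for their number, and
$\out(\mathcal{U})$ for the number of outliers.

Our main problem is the following.

\begin{problem}[\MultiReg]
Given series $T$ with penalties $\alpha_t \in [0, \infty]$, and seeds
$X_1, \ldots, X_r$ with opening costs $\lambda_j \geq 0$, find an assignment
minimizing
\[
  c(\mathcal{U}) = \sum_{j \text{ used}} \big(\lambda_j + s_1(U_j \cup X_j)\big)
  + \sum_{t \text{ outlier}} \alpha_t .
\]
Ties are broken in favor of fewer bands.
\end{problem}

With one seed $\{x\}$, no opening cost, and $\alpha_t = \alpha$, the objective
is that of \textsc{RegBand}~\cite{tatti} plus the constant $\alpha n$. If no
seeds are known, then we let every series of $T$ be a seed.

We also consider the version with constraints.

\begin{problem}[\MultiSum]
Given series $T$, seeds $X_1, \ldots, X_r$, and integers $k \leq n$ and
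$b \geq 1$, find an assignment minimizing $\area(\mathcal{U})$ subject to
$\out(\mathcal{U}) \leq n - k$ and $\num(\mathcal{U}) \leq b$.
\end{problem}

This problem is \np-hard already for one seed~\cite{korpela,tatti}.

Our main theorems use only one property of the area. A \emph{feature} is any map
$\phi$ defined on the input series $T \cup X_1 \cup \cdots \cup X_r$, given as a
table. We say that $\phi$ \emph{splits} a set if it is not constant on that set.
A \emph{split score} is a function
\[
  s(U) = \sum_{\phi \in \Phi} w_\phi\, [\phi \text{ splits } U],
\]
where $\Phi$ is a finite list of features and $w_\phi \geq 0$. The area is a
split score with polynomially many features. To see this, let
$p_1 < \cdots < p_h$ be the input values at time $i$, and give the feature
$t \mapsto [t(i) \leq p_\ell]$ the weight $p_{\ell + 1} - p_\ell$ for each
$\ell < h$. Those that split $U$ have total weight $\wid(U, i)$.

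\section{Regularized bands with multiple seeds}\label{sec:reg}

We begin with the shape of the optimal bands. We then prove the rounding
theorem, and use it to solve \MultiReg.

\subsection{Properties of regularized bands}

The definition allows the bands to overlap, but the optimal bands never do. In
fact, a decision tree tells them apart.

\begin{proposition}\label{prop:gap}
Take any two or more bands from a solution to \MultiReg. Then there is a time
$i$ and a value $v$ such that each of these bands is strictly above or strictly
below $v$ at $i$, and both cases occur.
\end{proposition}

\begin{proof}
Let $W_j = U_j \cup X_j$, for $j \in J$, define the bands, and let $W$ be their
union. If the claim fails, then for every $i$ the intervals
$[\lb(W_j, i), \ub(W_j, i)]$ cover $[\lb(W, i), \ub(W, i)]$. Hence
$s_1(W) \leq \sum_{j \in J} s_1(W_j)$. Moving all of $\bigcup_{j \in J} U_j$ to
one seed in $J$ reduces the number of bands without increasing the cost, which
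is a contradiction. \qed
\end{proof}

For one seed, the covered series form a chain as the penalty
grows~\cite{tatti}. This is no longer true for two seeds.

\begin{example}
Let $m = 1$, and let the seeds be $0$ and $13$, with no opening costs. Let $T$
consist of one series equal to $3$, six equal to $6$, and two equal to $9$. If
every penalty is $0.9$, then the unique optimum is the single band $[0, 6]$. If
every penalty is $1.5$, then it is the single band $[6, 13]$. Raising the penalty
has turned the series $3$ into an outlier.
\end{example}

In particular, the smallest area needed to cover a set of series is not a
submodular function of that set, and we need a different approach.

\subsection{Rounding fractional assignments}

Fix a list of features $\Phi$. A \emph{fractional assignment} is a matrix
$z = (z_{jt}) \geq 0$, indexed by the seeds and by $T$, with
$\sum_j z_{jt} \leq 1$ for every $t$. Define
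\begin{gather*}
  o_t(z) = 1 - \sum_j z_{jt}, \qquad y_j(z) = \max_{t \in T} z_{jt}, \\
  e_\phi(z) = \sum_j \max \big\{ z_{jt} \mid t \in T,\ \phi \text{ splits } \{t\} \cup X_j \big\},
\end{gather*}
where an empty maximum is $0$. We identify assignments with those fractional
assignments whose entries are $0$ or $1$. Since $X_j \neq \emptyset$, every
non-empty $U$ satisfies
\begin{equation}\label{eq:single}
  \phi \text{ splits } U \cup X_j
  \iff
  \phi \text{ splits } \{t\} \cup X_j \text{ for some } t \in U .
\end{equation}
Thus, for an assignment, $o_t$ indicates that $t$ is an outlier, $y_j$ indicates
that seed $j$ is used, and $e_\phi$ counts the used seeds for which $\phi$
splits $U_j \cup X_j$.

Each of these functions is a sum of maxima of affine functions. By introducing a
variable for each maximum, we can minimize a non-negative combination of them,
subject to upper bounds on such combinations, with a linear program of
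polynomial size.

We can now state our main result.

\begin{theorem}\label{thm:round}
For every fractional assignment $z$ there is a random assignment $\mathcal{U}$
such that
\[
  \E\, o_t(\mathcal{U}) = o_t(z), \qquad
  \E\, y_j(\mathcal{U}) \leq y_j(z), \qquad
  \E\, e_\phi(\mathcal{U}) \leq e_\phi(z)
\]
for every $t \in T$, every seed $j$, and every $\phi \in \Phi$. It can be
sampled in polynomial time, using coins with rational biases.
\end{theorem}

The proof needs three lemmas. Let us call non-empty sets
$U_0, \ldots, U_q \subseteq T$ an \emph{obstruction} if either
\begin{itemize}
\item[(A)] every two of them intersect, but $U_0 \cap \cdots \cap U_q = \emptyset$, or
\item[(B)] $q \geq 3$, and two sets with different indices intersect exactly when
  the indices are consecutive modulo $q + 1$.
\end{itemize}
The first lemma is the key step. It replaces an obstruction with fewer and
larger sets.

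\begin{lemma}\label{lem:exchange}
Let $U_0, \ldots, U_q$ be an obstruction. Then there are sets
$V_1, \ldots, V_p \subseteq T$ with $p \leq q$ such that
\begin{itemize}
\item[(i)] $U_a \subseteq V_a$ for $a = 1, \ldots, p$,
\item[(ii)] every series is in as many of $V_1, \ldots, V_p$ as of $U_0, \ldots, U_q$, and
\item[(iii)] every feature splits at most as many of $V_1, \ldots, V_p$ as of $U_0, \ldots, U_q$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume (A). Let $p = q$ and
\[
  V_a = U_a \cup (U_0 \cap U_1 \cap \cdots \cap U_{a - 1}).
\]
Claim (i) is immediate. A series outside $U_0$ is in $V_a$ exactly when it is in
$U_a$. For $t \in U_0$, there is a smallest index $a$ with $t \notin U_a$, and
this is the only index for which $t \in V_a \setminus U_a$. So $t$ loses $U_0$
and gains one set, proving (ii).

To prove (iii), fix a feature $\phi$, and let $I \subseteq \{0, \ldots, q\}$ be
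the indices $a$ such that $\phi$ is constant on $U_a$. We may assume that
$I \neq \emptyset$. Let $f = \min I$. For every $a \in I \setminus \{f\}$ we have
$V_a \subseteq U_a \cup U_f$. As $U_a$ and $U_f$ intersect, $\phi$ is constant on
their union, and hence on $V_a$. Therefore $\phi$ splits at most $q - (|I| - 1)$
new sets, which is the number of old sets that it splits.

Assume (B). No series is in three sets, since a cycle of length at least four has
no three pairwise consecutive indices. Let $C$ be the series that are in two
sets. Let $p = 2$ and
\[
  V_1 = U_1 \cup C, \qquad V_2 = \bigcup_{a \neq 1} U_a .
\]
Again (i) is immediate. A series in $C$ is in both new sets, and a series in
exactly one old set is in exactly one new set. This proves (ii).

Claim (iii) is trivial for a feature $\phi$ that splits at least two old sets.
Otherwise, there is an index $f$ such that $\phi$ is constant on each $U_a$ with
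$a \neq f$. These sets form a path of intersecting sets, so $\phi$ has a single
value on their union, and this union contains $C$. If $\phi$ is constant on
$U_f$ as well, then it has that same value on $U_f$, and it splits neither new
set. If not, then the series with a different value are all in $U_f \setminus C$.
This set meets only $V_1$ if $f = 1$, and only $V_2$ otherwise. So $\phi$ splits
at most one new set. \qed
\end{proof}

To apply the lemma, we cut a fractional assignment into sets. A \emph{piece} is
a triple $(U, j, \mu)$ consisting of a non-empty set $U \subseteq T$, a seed $j$,
and a mass $\mu > 0$. A list of pieces \emph{generates} the matrix $z$ in which
$z_{jt}$ is the total mass of the pieces of seed $j$ that contain $t$. This
matrix satisfies
\begin{equation}\label{eq:pieces}
  y_j(z) \leq \sum_{\text{pieces of seed } j} \mu
  \quad\text{and}\quad
  e_\phi(z) \leq \sum_{\text{pieces } (U, j, \mu)} \mu\, [\phi \text{ splits } U \cup X_j].
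\end{equation}
The second inequality holds because, if $\phi$ splits $\{t\} \cup X_j$, then
every piece that contributes to $z_{jt}$ is counted on the right.

Conversely, given $z$ and a seed $j$, let $\theta_1 < \theta_2 < \cdots$ be the
distinct positive values of $z_{jt}$, and let $\theta_0 = 0$. The \emph{level
pieces} of $z$ are
\[
  \big(\{t \mid z_{jt} \geq \theta_\ell\},\ j,\ \theta_\ell - \theta_{\ell - 1}\big)
\]
over all $j$ and $\ell \geq 1$. There are at most $rn$ of them, and they generate
$z$. For any $S \subseteq T$, the level pieces of seed $j$ that meet $S$ have
total mass $\max_{t \in S} z_{jt}$. Together with~\eqref{eq:single}, this shows
that both parts of~\eqref{eq:pieces} are equalities for the level pieces.

Let $G(z)$ be the graph whose nodes are the level pieces, two pieces being
adjacent if their sets intersect. Recall that a graph is \emph{chordal} if it
has no induced cycle of length at least four.

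Write $\num(z) = \sum_j y_j(z)$. We say that a fractional assignment $z'$
\emph{dominates} $z$ if $o_t(z') = o_t(z)$, $y_j(z') \leq y_j(z)$, and
$e_\phi(z') \leq e_\phi(z)$ for all $t$, $j$, and $\phi \in \Phi$. We say that
$z$ is \emph{reduced} if no $z'$ that dominates $z$ has $\num(z') < \num(z)$.

\begin{lemma}\label{lem:chordal}
If $z$ is reduced, then $G(z)$ is chordal, and the pieces of any clique of $G(z)$
have a series in common.
\end{lemma}

\begin{proof}
If either claim fails, then there are distinct level pieces $(U_a, j_a, \mu_a)$,
$a = 0, \ldots, q$, whose sets form an obstruction. Let $V_1, \ldots, V_p$ be
given by Lemma~\ref{lem:exchange}, and let $\epsilon = \min_a \mu_a$. In the list
of all level pieces, subtract $\epsilon$ from each $\mu_a$, drop the pieces of
mass zero, and add the pieces $(V_a, j_a, \epsilon)$ for $a = 1, \ldots, p$. Let
$z'$ be generated by the new list.

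By (ii), the total mass containing each series is unchanged. So $z'$ is a
fractional assignment and $o_t(z') = o_t(z)$. No seed gains mass, and the total
mass drops by $(q + 1 - p)\epsilon > 0$. Since~\eqref{eq:pieces} holds for $z'$
and is tight for $z$, we get $y_j(z') \leq y_j(z)$ and $\num(z') < \num(z)$.

Fix a feature $\phi$. For a non-empty set $U$ we have
\[
  [\phi \text{ splits } U \cup X_j] = [\phi \text{ splits } U] + g_j(U),
\]
where $g_j(U) \in \{0, 1\}$ indicates that $\phi$ is constant on $U$ and takes
some other value in $X_j$. If $\emptyset \neq U \subseteq V$ and $g_j(V) = 1$,
then $g_j(U) = 1$. Thus (i) gives $g_{j_a}(V_a) \leq g_{j_a}(U_a)$ for
$a = 1, \ldots, p$. Adding these inequalities to (iii), and using $g_j \geq 0$
for the remaining indices, we obtain
\[
  \sum_{a = 1}^{p} [\phi \text{ splits } V_a \cup X_{j_a}]
  \leq \sum_{a = 0}^{q} [\phi \text{ splits } U_a \cup X_{j_a}].
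\]
Now~\eqref{eq:pieces} gives $e_\phi(z') \leq e_\phi(z)$. Hence $z'$ dominates
$z$, and $z$ is not reduced. \qed
\end{proof}

Families of this kind are known to round without loss~\cite{lovasz}, and we
give a direct proof. We use the fact that the nodes of a chordal graph can be
ordered, in linear time, so that the earlier neighbors of each node form a
clique~\cite{rose}. We call this a \emph{chordal order}.

\begin{lemma}\label{lem:sample}
Let $z$ be reduced. Number its level pieces in a chordal order, let $\mu_a$ be
the mass of piece $a$, and let $N(a)$ be its earlier neighbors. Then
\[
  \rho_a = \frac{\mu_a}{1 - \sum_{f \in N(a)} \mu_f} \in (0, 1].
\]
Scan the pieces in order and, if no piece in $N(a)$ has been selected, select $a$
with probability $\rho_a$. Then the selected pieces form an assignment, and each
piece $a$ is selected with probability $\mu_a$.
\end{lemma}

\begin{proof}
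The set $N(a) \cup \{a\}$ is a clique, so by Lemma~\ref{lem:chordal} its pieces
share a series $t$. Hence $\mu_a + \sum_{f \in N(a)} \mu_f \leq \sum_j z_{jt} \leq 1$,
which shows that $\rho_a \in (0, 1]$.

No two selected pieces are adjacent, so their sets are disjoint. Two level pieces
of the same seed are nested and therefore adjacent. So each seed has at most one
selected piece, and we have an assignment.

We prove the last claim by induction on $a$. At most one piece in the clique
$N(a)$ is selected. Thus the probability that none is selected is
$1 - \sum_{f \in N(a)} \mu_f$, and multiplying by $\rho_a$ gives $\mu_a$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:round}]
Use a linear program to find $z^*$ minimizing $\num$ among the fractional
assignments that dominate $z$. Domination is transitive, so $z^*$ is reduced.
Sample $\mathcal{U}$ by applying Lemma~\ref{lem:sample} to $z^*$. Each level piece
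is selected with probability equal to its mass, the level pieces generate $z^*$,
and~\eqref{eq:pieces} is tight for them. Hence the expectations of $o_t$, $y_j$,
and $e_\phi$ are $o_t(z^*)$, $y_j(z^*)$, and $e_\phi(z^*)$. The claim follows
since $z^*$ dominates $z$. \qed
\end{proof}

\subsection{Computing regularized bands}

Consider \MultiReg{} with any split score $s$ in place of $s_1$. The cost extends
to fractional assignments as
\[
  c(z) = \sum_j \lambda_j y_j(z) + \sum_{\phi \in \Phi} w_\phi e_\phi(z)
  + \sum_{t \in T} \alpha_t o_t(z).
\]
We read an infinite coefficient as the constraint that the function it multiplies
is zero. Algorithm~\ref{alg:multi} minimizes this cost, and it needs no
randomness.

\begin{algorithm}[ht]
\caption{\textsc{FindMulti}, solves \MultiReg}\label{alg:multi}
$c^* \leftarrow$ minimum of $c(z)$ over the fractional assignments\;
$z \leftarrow$ a fractional assignment minimizing $\num(z)$ subject to $c(z) \leq c^*$\;
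$U_j \leftarrow \emptyset$ for every seed $j$\;
\ForEach{level piece $(U, j, \mu)$ of $z$, in a chordal order of $G(z)$}{
  \lIf{$U$ is disjoint from $U_1 \cup \cdots \cup U_r$}{$U_j \leftarrow U$}
}
\Return $(U_1, \ldots, U_r)$\;
\end{algorithm}

\begin{theorem}\label{thm:exact}
\textsc{FindMulti} solves \MultiReg{} in polynomial time, and the optimal cost
equals $c^*$. This holds for the area, and for every split score given by its
features and weights.
\end{theorem}

\begin{proof}
Any $z'$ that dominates $z$ has $c(z') \leq c(z)$, so $z$ is reduced by the choice
made on Line~2. Let $\mathcal{U}$ be sampled from $z$ as in Lemma~\ref{lem:sample}.
As in the proof of Theorem~\ref{thm:round}, $\E\, c(\mathcal{U}) = c^*$ and
$\E\, \num(\mathcal{U}) = \num(z)$.

Every assignment costs at least $c^*$, so every outcome of positive probability
costs exactly $c^*$. Such an outcome is feasible on Line~2, so it has at least
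$\num(z)$ bands, and by the same averaging it has exactly $\num(z)$ bands. Hence
it solves \MultiReg. The algorithm returns the outcome in which each piece is
selected whenever this is allowed. That outcome has positive probability because
every $\rho_a$ is positive.

The algorithm solves two linear programs of polynomial size and scans a graph
with at most $rn$ nodes. \qed
\end{proof}

Theorem~\ref{thm:exact} also has a form that does not mention seeds. It says that
we may add to a split score \emph{any} non-negative cost that decreases as a
cluster grows.

\begin{corollary}\label{cor:partition}
Let $s$ be a split score. Let $g$ map the non-empty subsets of $T$ to
$[0, \infty]$, with $g(T) < \infty$ and $g(V) \leq g(U)$ whenever
$U \subseteq V$. Then the linear program
\[
  \min \Big\{ \sum_{U} \mu_U \big(s(U) + g(U)\big) \;\Big|\;
  \mu \geq 0,\ \sum_{U \ni t} \mu_U = 1 \text{ for all } t \in T \Big\}
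\]
has an integral optimal solution.
\end{corollary}

\begin{proof}
Make each set $X$ with $g(X) < \infty$ a seed with opening cost $g(X)$, and make
all penalties infinite. An optimal $\mu$ is a list of pieces in which each set is
its own seed. By~\eqref{eq:pieces} and Theorem~\ref{thm:exact}, some assignment
costs no more than $\mu$. Its sets $U_j \cup X_j$, over the used seeds, cover $T$
and satisfy $g(U_j \cup X_j) \leq g(X_j)$. If two sets $V$ and $W$ of the cover
intersect, replace them with their union. This does not increase the cost: a
feature that splits $V \cup W$ splits $V$ or $W$, and $g(V \cup W) \leq g(V)$.
We end with a partition of $T$. \qed
\end{proof}

For example, we may require that each band is formed from at least $L \leq n$
series, with no series shared between bands. It suffices to use the $L$-element
subsets of $T$ as seeds and to merge as in the proof. So this problem is
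polynomial for each fixed $L$, with or without penalized outliers.

\section{Discovering bands with a given confidence}\label{sec:conf}

We now turn to \MultiSum. Its hardness disappears if we allow a random solution
and impose the constraints on average. This is the same relaxation that a
randomized test uses to attain its level.

\begin{proposition}\label{prop:lottery}
In polynomial time we can sample a random assignment $\mathcal{U}$ that minimizes
$\E\, \area(\mathcal{U})$ among all random assignments with
$\E\, \out(\mathcal{U}) \leq n - k$ and $\E\, \num(\mathcal{U}) \leq b$. In
particular, its expected area is at most the optimum of \MultiSum.
\end{proposition}

\begin{proof}
Write $\area(z) = \sum_\phi w_\phi e_\phi(z)$ and $\out(z) = \sum_t o_t(z)$, and
solve the linear program
\begin{equation}\label{eq:budget}
  A = \min \{ \area(z) \mid \out(z) \leq n - k,\ \num(z) \leq b \}.
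\end{equation}
Theorem~\ref{thm:round} turns the solution into a random assignment that meets
both constraints on average and has expected area at most $A$. Conversely, the
three functions in~\eqref{eq:budget} are convex. So the mean of any competing
random assignment is feasible in~\eqref{eq:budget}, and the expected area of that
assignment is at least $A$. \qed
\end{proof}

The same proof allows a separate confidence level for each of any number of
groups of series, and a bound on the expected total width at each time point.

Without randomization we lose only constant factors.

\begin{proposition}\label{prop:tradeoff}
Let $A^*$ be the optimum of \MultiSum, and let $\beta_1, \beta_2, \beta_3 \geq 0$
sum to $1$. In polynomial time we can find an assignment with
\[
  \beta_1 \area(\mathcal{U}) \leq A^*, \qquad
  \beta_2 \out(\mathcal{U}) \leq n - k, \qquad
  \beta_3 \num(\mathcal{U}) \leq b .
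\]
\end{proposition}

\begin{proof}
Compute $A \leq A^*$ from~\eqref{eq:budget}, and use Theorem~\ref{thm:exact} to
minimize
\[
  \frac{\beta_1}{A} \area(\mathcal{U}) + \frac{\beta_2}{n - k} \out(\mathcal{U})
  + \frac{\beta_3}{b} \num(\mathcal{U}),
\]
where a zero denominator stands for an infinite coefficient. The solution
of~\eqref{eq:budget} has value at most $1$. Hence so does the optimal assignment,
and each of its three terms is at most $1$. \qed
\end{proof}

For instance, if every seed may be used, then we set $\beta_3 = 0$ and obtain
twice the optimal area with twice the number of outliers, however many seeds
there are.

The purpose of a confidence band is to contain series that we have not yet seen.
Let $P$ be any distribution on $\mathbb{R}^m$. Let $\mathit{OPT}(b, \delta)$ be
the infimum of the total area of at most $b$ closed axis-parallel boxes whose
union has probability at least $1 - \delta$. As before, the area of a box is the
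sum of its widths. For $0 < \gamma < 1$, define
\[
  \eta(q) = \sqrt{\frac{8\,\big(2mq \ln(2n + 1) + \ln(4n / \gamma)\big)}{n}} .
\]

\begin{proposition}\label{prop:learn}
Let $T$ consist of $n$ independent samples from $P$. Let $1 \leq b \leq n$ and
$\epsilon = \eta(b)$, and assume $2\epsilon < \delta < 1$. Apply
Proposition~\ref{prop:lottery} with every sample as a seed and
$k = \lceil (1 - \delta + \epsilon) n \rceil$. Let $R$ be the union of the
resulting bands. With probability at least $1 - \gamma$ over $T$,
\[
  \E\, P(R) \geq 1 - \delta, \qquad
  \E\, \num(\mathcal{U}) \leq b, \qquad
  \E\, \area(\mathcal{U}) \leq \mathit{OPT}(b, \delta - 2\epsilon),
\]
where the expectations are over the coins of the algorithm.
\end{proposition}

\begin{proof}
Let $P_n$ be the empirical distribution. We use the inequality of Vapnik and
Chervonenkis~\cite{vc}: if a class of sets cuts at most $K$ different subsets out
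of any $2n$ points, and $n\eta^2 > 2$, then $|P_n - P| \leq \eta$ on the whole
class, except with probability at most $4K e^{-n\eta^2 / 8}$. A box is defined by
$2m$ thresholds, so for unions of at most $q$ boxes we can take
$K = (2n + 1)^{2mq}$. With $\eta = \eta(q)$ the failure probability is at most
$\gamma / n$. So, with probability at least $1 - \gamma$, for all
$q = 1, \ldots, n$ every union $S$ of at most $q$ boxes satisfies
$|P_n(S) - P(S)| \leq \eta(q)$. Assume that this holds. It holds trivially for
$q = 0$.

Take at most $b$ boxes whose union has probability at least
$1 - \delta + 2\epsilon$. They contain at least $k$ samples. Put each such sample
in one box that contains it, and let each non-empty group use one of its members
as a seed. This assignment is feasible for \MultiSum, and its area is at most
that of the boxes. Proposition~\ref{prop:lottery} now gives the last two claims.

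Every outcome satisfies
$P(R) \geq 1 - \out(\mathcal{U}) / n - \eta(\num(\mathcal{U}))$. Since $\eta$ is
concave and increasing, Jensen's inequality gives
$\E\, P(R) \geq k / n - \eta(b) \geq 1 - \delta$. \qed
\end{proof}

Thus $bm / \epsilon^2$ samples suffice, up to logarithmic factors. The running
time is polynomial in $n$ and $m$ for all $b$, and there is no approximation
factor in the area.

\section{Discovering bands minimizing other scores}\label{sec:other}

In this section we locate the boundary of Theorem~\ref{thm:exact}. We start with
scores that grow more slowly than the area.

\begin{proposition}\label{prop:concave}
Let $\psi : [0, \infty) \to [0, \infty)$ be concave and non-decreasing, with
$\psi(0) = 0$. Then $\sum_i \psi(\wid(U, i))$ is a split score with
$\mathcal{O}(mN^3)$ features, where $N$ is the number of input series.
\end{proposition}

\begin{proof}
Fix a time $i$. Let $0 = d_0 < d_1 < \cdots < d_h$, with $h \leq N^2$, be the
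distances between the input values at $i$. Let $\sigma_\ell$ be the slope of the
chord of $\psi$ over $[d_{\ell - 1}, d_\ell]$, and let $\sigma_{h + 1} = 0$. The
slopes are non-increasing, and for every $d \in \{d_0, \ldots, d_h\}$,
\[
  \psi(d) = \sum_{\ell = 1}^{h} (\sigma_\ell - \sigma_{\ell + 1}) \min(d, d_\ell).
\]
So it is enough to write $\min(\wid(U, i), L)$, for $L > 0$, as a split score
with at most $N + 1$ features.

For $u \in [0, L)$, let $\phi_u(t) = \lfloor (t(i) - u) / L \rfloor$. This feature
splits $U$ exactly when the grid $u + L\mathbb{Z}$ meets the interval
$(\lb(U, i), \ub(U, i)]$. The set of such $u$ has measure $\min(\wid(U, i), L)$.
As $u$ grows, each $\phi_u(t)$ changes at most once, so at most $N + 1$ different
features occur. We weight each by the measure of the values of $u$ that yield
it. \qed
\end{proof}

Hence the linear program is exact for $\sum_i \wid(U, i)^p$ with $0 < p \leq 1$,
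and for the padded log-volume $\sum_i \log(1 + \wid(U, i))$. Here the weights may
be irrational. Rounding them gives a solution within an additive error
$\epsilon$ in time polynomial in the input size and $\log(1 / \epsilon)$.

Split scores also arise outside time series. The mean width of the convex hull of
$U \subseteq \mathbb{R}^m$ is an average of widths over all directions, and so an
integral over the half-spaces that split $U$. Half-spaces define only finitely
many features on the input. Thus Corollary~\ref{cor:partition} holds for the mean
width in every dimension, and in particular for the perimeter of the convex hull
in the plane.

In contrast, the problem becomes hard if the score grows faster than the area,
or if the band is one-sided.

\begin{proposition}\label{prop:hard}
\MultiReg{} becomes \np-hard if the area of the band of $W = U \cup \{x\}$, where
$x$ is the seed, is replaced with
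\begin{itemize}
\item[(a)] $\sum_i \wid(W, i)^p$ for any fixed $p > 1$, even with two seeds,
\item[(b)] $\max_i \wid(W, i)$, even with one seed, or
\item[(c)] $\sum_i \big(\ub(W, i) - x(i)\big)$, even with three seeds.
\end{itemize}
\end{proposition}

\begin{proof}
In each case we are given a graph $(V, E)$, the time points are the edges, and
there are no opening costs. In (a) and (b) we use the signed series
of~\cite{tatti}: each edge $e = (u, v)$ has $t_u(e) = 1$ and $t_v(e) = -1$, and
the series of all other nodes are $0$ at $e$.

(a) Let both seeds be zero and all penalties infinite. An edge costs $2$ if its
ends are in different bands and $2^p > 2$ otherwise. So an optimal assignment is
a maximum cut, and finding one is \np-hard~\cite{garey}.

(b) Let the seed be zero, and give the series of each node the penalty
$1 / (|V| + 1)$. Add a time point at which all these series are $0$. Add also a
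series with infinite penalty that is $1$ at the new point and $0$ elsewhere. If
the outliers form a vertex cover $C$, then the cost is $1 + |C| / (|V| + 1) < 2$.
Otherwise the cost is at least $2$. So an optimal assignment yields a minimum
vertex cover, and finding one is \np-hard~\cite{garey}.

(c) It is \np-hard to separate three given terminals by removing the fewest
edges~\cite{dahlhaus}. Let $t_v(e) = [v \in e]$. Use the series of the terminals as
seeds and the other series as $T$, with infinite penalties. An assignment of
finite cost is a partition of $V$ with one terminal in each part. The sum of the
three upper envelopes at an edge is $2$ if the edge is cut and $1$ otherwise.
So the cost is the number of cut edges plus a constant. \qed
\end{proof}

The score in (c) is a monotone submodular function of $U$, and so is the
corresponding score for the lower half of the band. Each half alone gives a hard
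problem, yet their sum is the area, which we can minimize exactly.

\section{Related work}\label{sec:related}

Bands of minimum area were introduced by Korpela et al.~\cite{korpela}.
Tatti~\cite{tatti} solved the regularized problem for one seed, and related the
constrained problem to minimum $k$-union, for which Chlamt\'a\v{c} et
al.~\cite{chlamtac} give an $\mathcal{O}(n^{1/4 + \epsilon})$ guarantee and
evidence that it is tight. Gollapudi et al.~\cite{gollapudi} obtain a
$(1 + \kappa, 1 + 1/\kappa)$ trade-off between the outliers and the size of a
single union. Proposition~\ref{prop:tradeoff} with $\beta_3 = 0$ gives the same
trade-off for any number of bands. Passing from a sample to a distribution by
uniform convergence is standard for minimum volume sets~\cite{scott}, and the
obstacle is usually computational. For example, Gao et al.~\cite{gao} compete in
volume with unions of Euclidean balls using a greedy algorithm, which loses a
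factor both in the volume and in the number of sets.

\MultiReg{} is a special case of monotone submodular cost allocation. Svitkina and
Tardos~\cite{svitkina} give a logarithmic guarantee for that problem, and our
linear program is the Lov\'asz extension relaxation that Chekuri and
Ene~\cite{chekuri} proposed for it. Bi et al.~\cite{bi} study multiway partition
with one monotone submodular function. They give a $4/3$-approximation, and show
that any fixed ratio below $10/9$ needs exponentially many queries. Their
guarantee does not transfer directly to the area, which is submodular only on
intersecting sets. The link between coverage and multiway cut in
Proposition~\ref{prop:hard}(c) is well known, and appears in their paper.

One special case of Theorem~\ref{thm:exact} follows from classical results. If
every series is a seed and all opening costs are equal, then the cost of a cluster
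is submodular on intersecting sets, and the best partition is given by the
Dilworth truncation~\cite{narayanan,nagano}. This argument breaks down with
prescribed seeds, with unequal opening costs, and with lower bounds on the size.
The families in Lemma~\ref{lem:chordal} are known as hypertrees. Their
integrality belongs to the theory of normal hypergraphs and perfect
graphs~\cite{lovasz}, and related structure makes facility location tractable on
trees~\cite{kolen}. There the tree is part of the input. What is new here is that
Lemmas~\ref{lem:exchange} and~\ref{lem:chordal} force such a structure on an
optimal solution for arbitrary data.

The area is the $\ell_1$ diversity of Bryant and Tupper~\cite{bryant}, and the
shifted grids in Proposition~\ref{prop:concave} are the random binning features
of Rahimi and Recht~\cite{rahimi}. In the plane, clustering with the smallest
total perimeter was studied by Capoyleas et al.~\cite{capoyleas} and Arkin et
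al.~\cite{arkin}. Abrahamsen et al.~\cite{abrahamsen} solved it in polynomial
time, both with a uniform opening cost and with a given number of clusters. They
also note that optimal rectangles have separators like those in
Proposition~\ref{prop:gap}. Their algorithms rely on the geometry of the plane,
whereas for time series the dimension is part of the input. Finally, summing the
maximum widths of the bands leads to clustering with the smallest sum of
diameters, for which a $(2 + \epsilon)$-approximation was recently
announced~\cite{msr}.

\section{Concluding remarks}\label{sec:concl}

We showed that regularized confidence bands around any number of seeds can be
found exactly in polynomial time, because their linear relaxation can be rounded
with no loss. The same rounding gives optimal randomized bands for a prescribed
confidence and a prescribed average number of modes. The result covers every
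split score, while higher powers of the width, the maximum width, and one-sided
bands all lead to \np-hard problems.

Our results are theoretical, and we have not evaluated the algorithm on data. It
relies on a general linear programming solver, and a combinatorial algorithm,
perhaps built from minimum cuts for single seeds, would make it more practical.
It would also be interesting to characterize all scores $s$ for which
Corollary~\ref{cor:partition} holds.

\end{document}
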